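# THE LABEL COMPLEXITY OF CERTIFIED RECALIBRATION UNDER ADAPTIVE AUDITING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the reliability map of an LLM judge goes stale, one label budget must pay both for finding a repair and for showing that it helps. We determine this total cost for Brier loss on finitely many states with known masses, when the audit may adaptively request fresh labels from any state. Suppose the old map has excess risk at least $\varepsilon$, harmful deployment is allowed probability $\delta$, and a gain $g\le\varepsilon/2$ is required with fixed power. A budget of order $\{H+\log(1/\delta)\}/\varepsilon+(g/\varepsilon)R$ suffices. Here $H\le\log(1/\varepsilon)$ is a truncated Shannon entropy of the state masses, and $R$ is the cost of a full refit under square-root allocation. For small $\varepsilon$ and old maps bounded away from 0 and 1, this budget is also necessary, up to a constant rescaling of $\varepsilon$ inside $R$. For such maps we also find the exact cost of obtaining some certified improvement with fixed power $1-\beta$. As $H\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(H)$, it is asymptotic to $\sqrt{2/(\pi e)}\,\log(1/\beta)\,V/\varepsilon$, where $V$ is the same entropy weighted by label variance. The optimal audit essentially keeps labeling a state while its $t$-statistic exceeds one in absolute value.

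## 1 INTRODUCTION

A reliability map converts the verdict of an LLM judge, together with visible attributes of a response, into a probability that the response is good. When the evaluated model changes, the evaluator must keep this map or replace it. Anonymous (2027) treat the choice as a certification problem on a finite set of states, called a contract. Repairs are fitted on one target sample and tested on another. For a repair that is already given, with mean absolute movement $\Gamma$ and gain $\Delta$, they show that the worst-case test costs order $\Gamma^2\Delta^{-2}\log(1/\delta)$ labels.

An evaluator, however, is not given a repair. The quantity needed for planning is the number of labels that takes a stale map to a certified better one. That work leaves this quantity open. It also warns that finer contracts make certification more expensive, and it names label-adaptive auditing as the next problem.

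We solve the end-to-end problem over all label-adaptive audits, assuming that each state can supply fresh independent labels. The cost has two parts. The first buys any certified improvement at all. It depends on the contract through an entropy, and it stays bounded however far the contract is refined. The second is proportional to the improvement demanded: removing a fraction of the excess risk costs that fraction of a full refit.

The entropy arises because drift has an unknown scale. It may be faint in many states or strong in a few, and a state of mass $q$ can hide it at about $\log(1/q)$ scales. We prove that, even under adaptive sampling, one label can serve only a bounded range of scales. We then compute the best constant in this inequality and build a stopping rule that attains it.

Our contributions are:

1. For every contract, we give upper and lower bounds on the total label cost at fixed power. They match up to constants and a rescaling of $\varepsilon$ in one term. The lower bound needs small $\varepsilon$ and a source map bounded away from 0 and 1 (Theorem 1).
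2. For such maps, we find the exact asymptotic cost of the first certified repair when $\delta\to0$ and the entropy dominates $\log(1/\delta)$ (Theorem 2).
3. We show that adaptivity is needed. Take $d\le1/\varepsilon$ equal states, source map $1/2$, and fixed small error levels. Adaptive audits use order $(\log d)/\varepsilon$ labels. Randomized label-blind allocations need at least order $(\log d)^2/\varepsilon$, and fixed allocations need at least order $\sqrt d/\varepsilon$ (Proposition 1).

## 2 RELATED WORK

**Certified repair and recalibration.** Anonymous (2027) is the closest work, and our certification step is an importance-sampled form of its disagreement certificate. Balachandran (2026) gives label bounds for auditing a given model update. Dey et al. (2026) gate given repairs with sequential tests. Li & Yang (2026) study minimax recalibration risk across many questions. Here the repair is unknown, and its discovery and certification share one adaptive budget.

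**Search at an unknown scale.** Dividing effort among dyadic scales is Levin's work-investment strategy (Levin, 1987; Berman et al., 2014), which Algorithm 1 uses. Adaptive search for biased coins and sparse signals is studied by Malloy et al. (2013), Castro (2014), and Jamieson et al. (2016). The last of these pays logarithmic factors to adapt to unknown parameters. Lee & Valiant (2021) use random-walk stopping rules and coin-by-coin information bounds to estimate a mixing proportion. We know of no earlier proof that the logarithm is necessary for adaptive detection of mean squared bias, or of its constant.

**Distribution-dependent complexity.** Truncated functionals of a mass vector govern passive identity testing, also with different constants in the two truncations (Valiant & Valiant, 2017). A different entropy, that of the gaps, appears in best-arm identification (Chen et al., 2017). Our random-sign priors follow Ingster & Suslina (2003). Square-root allocation is the classical calculation of Neyman (1934), applied to cellwise squared error.

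**Square-root boundaries.** The special role of the boundary $\sqrt n$ for random walks goes back to Blackwell & Freedman (1964) and Breiman (1967). Our stopping rule rests on the reverse-martingale property of U-statistics (Berk, 1966).

## 3 METHOD

### 3.1 SETTING AND CONTRACT FUNCTIONALS

The contract has finitely many states $c$ with known target masses $q_c>0$. The source map $f_s(c)$ is known and the target reliability $\eta_c$ is not. Write
$$b_c=\eta_c-f_s(c),\qquad \sigma_c^2=f_s(c)\{1-f_s(c)\},\qquad \langle a,b\rangle=\sum_cq_ca_cb_c .$$
The *staleness* $\|b\|^2$ is the excess Brier risk of $f_s$. A repair $f_s+a$ has gain
$$\Delta=\|b\|^2-\|b-a\|^2=2\langle a,b\rangle-\|a\|^2 .$$

An *audit with budget $B$* makes at most $B$ queries. Each query names a state, chosen using earlier labels and internal randomness, and returns a fresh $\mathrm{Bernoulli}(\eta_c)$ label. The audit then reuses $f_s$ or deploys a repair. It is *$\delta$-safe* if $P_\eta(\text{deploy and }\Delta\le0)\le\delta$ for every $\eta$.

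Let $B^*(\varepsilon,g,\delta,\beta)$ be the least budget of a $\delta$-safe audit with the following power: whenever $\|b\|^2\ge\varepsilon$, it deploys a repair with $\Delta>0$ and $\Delta\ge g$ with probability at least $1-\beta$. The case $g=0$ asks for any strict improvement.

Define
$$\ell_c=\log\frac1{\max(q_c,\varepsilon)},\qquad H_\varepsilon=\sum_cq_c\ell_c,\qquad V_\varepsilon=\sum_cq_c\sigma_c^2\ell_c,$$
$$R(x)=\min\Big\{\sum_cr_c:\ r_c\ge0,\ \sum_c\frac{q_c}{1+r_c}\le x\Big\}.$$
Thus $H_\varepsilon$ is at most the Shannon entropy of $q$ and at most $\log(1/\varepsilon)$. The quantity $R(x)$ counts the labels needed to refit to error $x$ if $r$ labels leave error $1/(1+r)$ in a cell. Its minimizer has the form $r_c=(\sqrt{q_c/v}-1)_+$.

### 3.2 END-TO-END CERTIFICATION

**Theorem 1 (Label complexity of certified recalibration).** *Let $\delta,\beta\in(0,1/4]$, $0<\varepsilon\le1$, and $0\le g\le\varepsilon/2$. For every contract and source map,*
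$$B^*\le C_\beta\left\{\frac{H_\varepsilon+\log(1/\delta)}{\varepsilon}+\frac g\varepsilon R\Big(\frac\varepsilon{20}\Big)\right\}.$$
*If $f_s$ takes values in $[\kappa,1-\kappa]$ and $\varepsilon\le\kappa^2/4$, then*
$$B^*\ge c_\kappa\left\{\frac{H_\varepsilon+\log(1/\delta)}{\varepsilon}+\frac g\varepsilon R\Big(\frac{4\varepsilon}{\kappa^2}\Big)\right\}.$$
*The positive constants depend only on their subscripts.*

For $d$ equal states, $R(x)=d(1/x-1)_+$. With $\kappa,\beta$ fixed and $\varepsilon\le\kappa^2/8$, the theorem gives
$$B^*\asymp\frac{\log\min(d,1/\varepsilon)+\log(1/\delta)}{\varepsilon}+\frac{gd}{\varepsilon^2}.$$

**Corollary 1 (Unknown staleness).** *For $\delta,\beta\in(0,1/4]$ there is a $\delta$-safe audit, with no preset budget, that has the following property for every staleness $S>0$. With probability at least $1-\beta-\delta$, it deploys an improving repair within $C_\beta\{H_S+\log(1/\delta)+\log\log(4/S)\}/S$ labels.*

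*Proof.* For $j=1,2,\ldots$, run the audit of Theorem 1 with $\varepsilon=2^{-j}$, $g=0$, and level $\delta/(2j^2)$. Stop at the first deployment. A union bound gives safety. Sum the budgets up to the first $j$ with $2^{-j}\le S$, using $H_{2^{-j}}\le H_S+\log2$. □

### 3.3 THE EXACT COST OF THE FIRST REPAIR

**Theorem 2 (Sharp entropy law).** *Fix $\kappa\in(0,1/2]$ and $\beta\in(0,1)$. Consider any sequence of problems with $f_s\in[\kappa,1-\kappa]$, $H_\varepsilon\to\infty$, $\delta\to0$, and $\log(1/\delta)=o(H_\varepsilon)$. Then*
$$B^*(\varepsilon,0,\delta,\beta)=(1+o(1))\sqrt{\frac2{\pi e}}\ \log\frac1\beta\ \frac{V_\varepsilon}{\varepsilon}.$$

The two directions rest on two lemmas with the same constant,
$$\lambda=\sqrt{\pi e/2}.$$

Let $P_0$ be the law of the audit when $\eta=f_s$, and let $\bar n_c$ be its expected number of labels in state $c$. Standardize a label as $X=\{Y-f_s(c)\}/\sigma_c$. The likelihood ratio for drift $\sigma_cu$ in state $c$ is $\Lambda_c(u)=\prod(1+uX)$, the product being over labels from that state.

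**Lemma 1 (Scale budget).** *Let $f_s\in[\kappa,1-\kappa]$ and $\xi>0$. There are $u_0,C_0>0$, depending only on $\kappa$ and $\xi$, with the following property. For every audit and state, some function $T_c\ge0$ satisfies*
$$\int_{-u_0}^{u_0}T_c(u)\frac{du}{|u|}\le(1+\xi)\lambda\bar n_c \tag{1}$$
*and, for all $|u|\le u_0$ and $0\le p\le1/2$,*
$$-\mathbb E_0\log\{1-p+p\Lambda_c(u)\}\le pu^2\{T_c(u)+C_0p\bar n_c\}. \tag{2}$$

The left side of (2) is the information collected about a drift that is present with probability $p$. When $p$ is small, $T_c(u)$ acts as the number of labels useful at scale $u$. By (1), all scales draw on one budget.

For the converse, let $\psi_1,\psi_2,\ldots$ be i.i.d. on a finite subset of $[-1,1]$, with mean $\mu$ and variance $s^2$. The unbiased estimate of $\mu^2$ from $j\ge2$ observations is
$$U_j=\frac1{j(j-1)}\sum_{i\ne i'}\psi_i\psi_{i'}=\bar\psi_j^{\,2}-\frac{\hat s_j^2}{j},$$
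where $\hat s_j^2$ is the unbiased sample variance. Superscripts $\pm$ denote positive and negative parts.

The *survival rule* continues after two observations with probability $U_2^+$. After $j\ge3$ observations it continues with probability $U_j^+/\bar U_j$, with $0/0=0$. Here $\bar U_j$ is the average of the positive parts of the $j$ leave-one-out values of $U_{j-1}$. The rule stops if the absolute $t$-statistic is at most one, and it continues if every leave-one-out absolute $t$-statistic exceeds one.

**Lemma 2 (Survival rule).** *Let $\tau$ be the number of observations the rule takes. For a universal $C$ and every $J\ge2$,*
$$\mu^2\le P(\tau>J)\le\mu^2+\frac CJ,\qquad \mathbb E[\tau;\tau\le J]\le\frac{s^2}\lambda\log J+C .$$

A state therefore survives with probability about its squared drift, whatever the scale of that drift. The labels spent on abandoned states give the constant in Theorem 2.

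### 3.4 SEARCH–CERTIFY–DEPLOY PROTOCOL

Theorem 1 may require many states to be repaired together. Its audit uses constants $A=80/\beta$ and a sufficiently large integer $K=K(\beta)$.

**Algorithm 1: multiscale certified repair.**

1. Let $(r_c)$ attain $R(\varepsilon/20)$. Call $c$ active if $r_c\ge1$. For active $c$, let $M_c$ be the least power of two that is at least $\min(1+r_c,20/\varepsilon)$.
2. Put $\pi_c(x)=\min\{1,A(g+q_c/x)/\varepsilon\}$. Independently for each active state, draw a depth $N_c\in\{0,1,2,4,\ldots,M_c\}$ with $P(N_c\ge n)=\pi_c(n)$ for $n=1,2,4,\ldots,M_c$.
3. If $N_c\ge1$, run stages $m=1,2,4,\ldots,M_c$. At stage $m$, take $Km$ fresh labels and let $\hat b$ be their mean minus $f_s(c)$. Put $j(m)=1+\log_2(M_c/m)$.
   - If $\hat b^2\ge j(m)/(4m)$, accept the state, set $a_c=\hat b$, and leave it.
   - Otherwise abandon it if $m=M_c$, or if $m\ge N_c$ and $\hat b^2<1/(4N_c)$.
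4. Set $a_c=0$ in all other states. Reuse $f_s$ if $a=0$, or if step 3 is about to exceed $5/\beta$ times the cost bound (8) below.
5. Let $\Gamma=\sum_cq_c|a_c|$ and $\delta'=\min(\delta,\beta/5)$. Draw $n=\lceil8\cdot260^2\log(2/\delta')/\varepsilon\rceil$ states with probabilities $q_c|a_c|/\Gamma$, each with a fresh label. Let $\widehat\Delta$ average $\Gamma\,\mathrm{sign}(a_c)\{2Y-2f_s(c)-a_c\}$. Deploy if $\widehat\Delta>\Gamma\sqrt\varepsilon/260$, and otherwise reuse.

## 4 DISCUSSION

### 4.1 WHICH FEATURES OF THE AUDIT ARE NECESSARY?

**Proposition 1 (Restricted designs).** *Take $d$ equal states, $f_s\equiv1/2$, $\varepsilon\le1/32$, $g=0$, and $\delta,\beta\le1/4$. For a universal $c>0$, an audit meeting the safety and power requirements needs:*

1. *$B\ge c/(n_{\max}\varepsilon^2)$ if it takes at most $n_{\max}$ labels per state;*
2. *$B\ge c\sqrt d/\varepsilon$ if its whole allocation is deterministic and fixed in advance, or if it samples states i.i.d. from $q$;*
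3. *$B\ge c\{\log\min(d,1/\varepsilon)\}^2/\varepsilon$ if its whole allocation is drawn at random before any label is seen.*

Fine contracts thus impose a polynomial cost on audits that must spread their labels thinly. The rate in Theorem 1 requires both repeated labels within a state and decisions based on those labels.

### 4.2 SCOPE

The upper bounds apply to a finite evaluation window by sampling with replacement within cells. The lower bounds assume fresh conditional labels and need not hold when cells can be exhausted. The upper bound in Theorem 1 also covers scores in $[0,1]$, since its proof uses only boundedness.

The two values of $R$ in Theorem 1 can differ by more than a constant when very many light states have total mass near $\varepsilon$. The constants in Algorithm 1 are not tuned, Theorem 2 is asymptotic, and we report no experiments.

## 5 CONCLUSION

For source maps bounded away from 0 and 1, an adaptive audit pays for the entropy of the contract before it can certify any repair. Further improvement is priced linearly, at a rate set by square-root allocation. The entropy term is the cost of not knowing the scale of the drift, and its exact constant comes from the boundary $|t|=1$. Matching bounds under small cell capacities, and for source probabilities near 0 or 1, remain open.

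## REFERENCES

Anonymous. Certified reuse or recalibration of LLM judges after output shift. Submission to ICLR, 2027.

V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 1966.

P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. In *STOC*, 2014.

D. Blackwell and D. Freedman. A remark on the coin tossing game. *Annals of Mathematical Statistics*, 1964.

L. Breiman. First exit times from a square root boundary. In *Fifth Berkeley Symposium*, 1967.

R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. In *COLT*, 2017.

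A. Dey, B. Kumar, R. Hebbalaguppe, and K. Maheshwari. Are you sure your LLM is sure? Repairing and auditing confidence. arXiv:2610.22139, 2026.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. In *NeurIPS*, 2016.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021.

L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.

X. Li and C. Yang. Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488, 2026.

M. Malloy, G. Tang, and R. Nowak. The sample complexity of search over multiple populations. *IEEE Transactions on Information Theory*, 2013.

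J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 1934.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.

## A PROOFS

Write $H=H_\varepsilon$ and $V=V_\varepsilon$, and let $\mathrm{kl}$ be binary relative entropy. Transcripts include the audit's internal randomness.

### A.1 PROOF OF LEMMA 1

Choose $\zeta>0$ with $(1+\zeta)^{5/2}\le1+\xi$. Under $P_0$, each $X$ has mean zero and variance one, and $|X|\le\kappa^{-1/2}$. We take $u_0\le\sqrt\kappa/2$. Define
$$k(s)=\frac{\sqrt e}{2\sqrt{\pi(s-1/2)}}\quad(s>1/2),\qquad k(s)=0\quad(s\le1/2).$$
Then $2e^{-s}k(s)$ is a probability density.

**A pathwise inequality.** Let $h(u)=\sum_i\log(1+uX_i)$ for any finite list of labels. We claim that, for small $u_0$,
$$\int_{-u_0}^{u_0}k(h(u))\frac{du}{|u|}\le\sqrt{1+\zeta}\,\lambda. \tag{3}$$
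The empty list is trivial. Otherwise $-h''(u)=\sum_iX_i^2/(1+uX_i)^2$. For $u_0$ small in terms of $\kappa,\zeta$ alone, this lies in $[\alpha,(1+\zeta)\alpha]$ on $[-u_0,u_0]$, for some $\alpha>0$. Extend $h$ to $\mathbb R$ with the same curvature bounds.

Let $y=\max h$. We may assume $y>1/2$ and, by reflection, that the maximizer is positive. Integrating $h'h''$ from the maximizer gives
$$2\alpha(y-h)\le(h')^2\le2(1+\zeta)\alpha(y-h).$$
Each level $s\in(0,y)$ is attained at two points $0<u_-<u_+$. Integrating $du=|dh|/|h'|$ from $h(0)=0$ gives
$$u_\pm\ge\sqrt{\frac2{(1+\zeta)\alpha}}\,\big(\sqrt y\pm\sqrt{y-s}\big).$$
Consequently
$$\sum_\pm\frac1{u_\pm|h'(u_\pm)|}\le\sqrt{1+\zeta}\,\frac{\sqrt y}{s\sqrt{y-s}} .$$
After a change of variables, the integral in (3) is at most
$$\sqrt{1+\zeta}\,\frac{\sqrt{ey}}{2\sqrt\pi}\int_{1/2}^y\frac{ds}{s\sqrt{(s-1/2)(y-s)}}=\sqrt{1+\zeta}\,\frac{\sqrt{ey}}{2\sqrt\pi}\cdot\frac\pi{\sqrt{y/2}}=\sqrt{1+\zeta}\,\lambda .$$

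**A convex potential.** Choose a compact interval $I\subset(1/2,\infty)$ with $\int_I2e^{-s}k(s)\,ds>1/(1+\zeta)$, and set
$$\Phi(x)=\int_I(x-e^s)_+\,2e^{-s}k(s)\,ds .$$
Then $\Phi(1)=0$, and $x\le(1+\zeta)\Phi(x)$ for all $x$ above some $x_0\ge1$. Also $\Phi'$ is Lipschitz, with $\Phi''(x)=2k(\log x)x^{-2}\mathbf 1_I(\log x)$ almost everywhere.

The function $\log k$ is uniformly continuous near $I$. For small $u_0$ it follows that $\tfrac12e^{2h}\Phi''(x)\le(1+\zeta)k(h)$ whenever $|xe^{-h}-1|\le u_0/\sqrt\kappa$. Taylor's formula then gives
$$\mathbb E_0\Phi\big(e^h(1+uX)\big)-\Phi(e^h)\le(1+\zeta)u^2k(h).$$

Let $c_t$ be the state of query $t$, and let $h_t(u)$ be that state's log likelihood ratio just before the query. Define
$$T_c(u)=(1+\zeta)^2\,\mathbb E_0\sum_{t:c_t=c}k(h_t(u)).$$
Inequality (3) gives (1). Summing the one-step bounds gives, for $\Lambda=\Lambda_c(u)$,
$$\mathbb E_0[\Lambda;\Lambda>x_0]\le(1+\zeta)\mathbb E_0\Phi(\Lambda)\le u^2T_c(u).$$

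**The information bound.** The function $\chi(z)=z-\log(1+z)$ is at most $z^2$ for $z\ge-1/2$ and at most $z$ for $z\ge0$. Since $\mathbb E_0\Lambda=1$, the left side of (2) equals $\mathbb E_0\chi(p(\Lambda-1))$. Splitting at $x_0$ bounds it by
$$p^2(1+\sqrt{x_0})^2\,\mathbb E_0(\sqrt\Lambda-1)^2+pu^2T_c(u).$$
Finally, $\mathbb E_0(\sqrt\Lambda-1)^2\le-\mathbb E_0\log\Lambda=\bar n_c\,\mathbb E_0\chi(uX)\le u^2\bar n_c$. Take $C_0=(1+\sqrt{x_0})^2$. □

### A.2 PROOF OF LEMMA 2

The leave-one-out values average to $U_j$, so $U_j^+\le\bar U_j$ and the rule is well defined.

We show by induction that, given the multiset of the first $j$ observations, the probability of $\tau>j$ is $U_j^+$. This holds for $j=2$. For larger $j$, condition also on $\psi_j$. The probability of $\tau>j-1$ is then the positive part of the corresponding leave-one-out value. By exchangeability, averaging over $\psi_j$ gives $\bar U_j$. Multiplying by the continuation probability gives $U_j^+$.

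Hence $P(\tau>j)=\mathbb EU_j^+=\mu^2+\mathbb EU_j^-$. Put $Z_j=\sqrt j(\bar\psi_j-\mu)$. Then
$$j\,\mathbb EU_j^-\le\mathbb E|\hat s_j^2-s^2|+\mathbb E\{s^2-(\sqrt j\mu+Z_j)^2\}_+ .$$
The first term is $O(j^{-1/2})$ by boundedness. The second is the expectation of a 2-Lipschitz function of $Z_j$, and it vanishes if $s=0$.

For $s>0$, the mean central limit theorem (Goldstein, 2010) bounds the Wasserstein-1 distance between $Z_j$ and $sG$, with $G$ standard normal, by $\mathbb E|\psi-\mu|^3/(s^2\sqrt j)\le2/\sqrt j$. A convolution of symmetric unimodal functions is largest at zero. The Gaussian expectation is therefore at most
$$s^2\,\mathbb E(1-G^2)_+=\frac{2s^2}{\sqrt{2\pi e}}=\frac{s^2}\lambda .$$
Thus $\mathbb EU_j^-\le s^2/(\lambda j)+O(j^{-3/2})$, which proves the first claim.

It also gives $P(\tau=\infty)=\mu^2$, so $P(j<\tau<\infty)=\mathbb EU_j^-$. The second claim follows from $\mathbb E[\tau;\tau\le J]\le2+\sum_{j=2}^{J-1}\mathbb EU_j^-$. □

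### A.3 LOWER BOUNDS IN THEOREMS 1 AND 2

Fix an audit with budget $B$ that meets the requirements. Under $P_0$ no repair has positive gain, so the audit reuses with probability at least $1-\delta$.

**The entropy term.** Fix $\xi\le1/8$ with $\beta+\xi<1-\delta$. Let $\ell_0$ be large in terms of $\kappa$ and $\xi$. Only states with $\ell_c\ge\ell_0$ will drift. Put
$$V'=\sum_{c:\ell_c\ge\ell_0}q_c\sigma_c^2\ell_c\ge V-\ell_0,$$
and suppose $V'\ge1$.

For such a state, consider the scales with
$$\varepsilon e^{\xi\ell_c}\le u^2\le\varepsilon e^{(1-\xi)\ell_c}.$$
Since $\varepsilon e^{\ell_c}=\min(1,\varepsilon/q_c)$, they satisfy $u^2\le e^{-\xi\ell_0}\le u_0^2$ and $q_cu^2\le\varepsilon e^{-\xi\ell_0}$. Counting both signs, they have measure $(1-2\xi)\ell_c$ under $du/|u|$. By (1), one of them, $u_c$, satisfies
$$T_c(u_c)\le\frac{(1+\xi)\lambda\bar n_c}{(1-2\xi)\ell_c}.$$

Independently across these states, set $b_c=\sigma_cu_c$ with probability
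$$p_c=\frac{(1+\xi)\varepsilon\ell_c}{V'u_c^2},$$
and set $b_c=0$ otherwise. We have $p_c\le2\ell_ce^{-\xi\ell_c}$. For large $\ell_0$ this gives $p_c\le1/2$ and $C_0p_c\le\xi/\ell_c$.

The staleness has mean $(1+\xi)\varepsilon$ and variance at most $2\varepsilon^2e^{-\xi\ell_0}$. For large $\ell_0$, it is below $\varepsilon$ with probability at most $\xi$. Under the resulting mixture $\bar P$, the audit therefore reuses with probability at most $\beta+\xi$.

The sampling policy cancels from likelihood ratios, so $d\bar P/dP_0=\prod_c\{1-p_c+p_c\Lambda_c(u_c)\}$. Data processing, (2), and $\sum_c\bar n_c\le B$ give
$$\mathrm{kl}(1-\delta\,\|\,\beta+\xi)\le\mathrm{KL}(P_0\|\bar P)\le(1+\xi)\left\{\frac{(1+\xi)\lambda}{1-2\xi}+\xi\right\}\frac{\varepsilon B}{V'}. \tag{4}$$

In Theorem 2, $V\ge\kappa H/2\to\infty$, so $V'/V\to1$. The left side of (4) tends to $\log\{1/(\beta+\xi)\}$. Letting $\xi\downarrow0$ proves the lower bound there.

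In Theorem 1, take $\xi=1/8$. Then (4) gives $B\ge c_\kappa H/\varepsilon$ once $H$ exceeds a constant depending on $\kappa$. Smaller $H$ is covered by the next bound.

**The confidence term.** Let $b_c=\sqrt\varepsilon$ in every state. Each label has relative entropy at most $\varepsilon/\sigma_c^2\le2\varepsilon/\kappa$ with respect to its law under $P_0$. Hence $2B\varepsilon/\kappa\ge\mathrm{kl}(3/4\,\|\,\delta)\ge c\log(1/\delta)$.

**The gain term.** Put $x=4\varepsilon/\kappa^2$. We may assume $g>0$ and $x<1$, since $R(1)=0$. Choose $v>0$ so that $t_c=\min(1,\sqrt{v/q_c})$ satisfies $\sum_cq_ct_c=x$. Then $q_ct_c^2\le v$. The allocation $r_c=1/t_c-1$ shows that
$$R(x)\le\sum_{c:t_c<1}\frac1{t_c}\le\frac xv. \tag{5}$$

Let $b_c=\pm(\kappa/2)\sqrt{t_c}$ with independent fair signs, so the staleness is exactly $\varepsilon$. With $u_c=|b_c|/\sigma_c$, we have $u_c^2\le t_c$ and $|u_cX|\le1/2$. Suppose $Bv\le\theta^2g$, where $\theta=1/100$. Call $c$ heavy if $q_ct_c>\theta g$, and light otherwise.

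Heavy states have $t_c\le v/(\theta g)$. Flipping all heavy signs changes the law of one label by relative entropy at most $16u_c^2$. It thus changes the transcript law by relative entropy at most $16\theta$, and by total variation at most $\sqrt{8\theta}$. The flip negates $\sum_{\rm heavy}q_ca_cb_c$. So heavy states contribute positive gain with probability at most $1/2+\sqrt{2\theta}$.

Given the transcript, the signs remain independent. Let $\nu_c$ be their posterior means. A label in state $c$ changes the current posterior mean $\nu$ by $u_cX(1-\nu^2)/(1+\nu u_cX)$. This martingale increment has conditional variance at most $2u_c^2$. Hence $\mathbb E\nu_c^2\le2t_c\,\mathbb En_c$, where $n_c$ counts labels in $c$.

Restrict inner products to light states. Their gain is at most $\langle a,b\rangle^2/\|a\|^2$, with $0/0=0$. By Cauchy–Schwarz and conditional independence,
$$\mathbb E\frac{\langle a,b\rangle^2}{\|a\|^2}\le\sum_cq_ct_c\,\mathbb E\nu_c^2+\theta g\le2Bv+\theta g\le3\theta g .$$
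Thus $P(\Delta\ge g)\le1/2+\sqrt{2\theta}+3\theta<3/4$, a contradiction. So $B>\theta^2g/v$, and (5) completes the proof. □

### A.4 UPPER BOUND IN THEOREM 1

We analyze step 3 of Algorithm 1 without its cap, drawing all batches in advance. Let $e_m=\hat b-b_c$ at stage $m$. Hoeffding's inequality gives $P(|e_m|\ge z)\le2e^{-2Kmz^2}$.

Step 1 ensures, with sums over active states,
$$M_c\le40/\varepsilon,\qquad\sum_cM_c\le4R(\varepsilon/20),\qquad\sum_cq_c/M_c\le\varepsilon/10. \tag{6}$$
Call $c$ *visible* if it is active and $b_c^2\ge1/M_c$. Every other state has $b_c^2\le2/(1+r_c)+\varepsilon/20$. These other states therefore carry staleness at most $0.15\varepsilon$.

For every real $x>0$, we have $P(N_c\ge x)\le\pi_c(x)$. Passing from a stage $m\ge N_c$ to stage $2m$ requires
$$\frac1{4N_c}\le\hat b^2<\frac{j(m)}{4m}. \tag{7}$$

**Cost.** Let $m_c$ be the largest stage with $m_cb_c^2<j(m_c)$, or zero if there is none. If (7) holds and $|e_m|<1/(4\sqrt{N_c})$, then $16N_cb_c^2\ge1$ and $m\le m_c$. For $N_c\ge1$, the last stage is therefore at most
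$$N_c+\sum_{m\ge N_c}2m\,\mathbf 1\Big\{|e_m|\ge\frac1{4\sqrt{N_c}}\Big\}+2m_c\mathbf 1\{16N_cb_c^2\ge1\}.$$
Given $N_c$, the middle term has expectation $O(N_c)$.

The stages below $q_c/\varepsilon$ sum to at most $2q_c/\varepsilon$. By (6), there are $O(1+\ell_c)$ other stages, and each has $j(m)=O(1+\ell_c)$. Moreover,
$$\mathbb EN_c\le\sum_mm\,\pi_c(m)\le\frac{2AgM_c}\varepsilon+\sum_m\min\Big(m,\frac{Aq_c}\varepsilon\Big),$$
and, if $m_c\ge1$,
$$m_cP(16N_cb_c^2\ge1)\le\frac{AgM_c}\varepsilon+\min\Big\{m_c,\frac{16Aq_cj(m_c)}\varepsilon\Big\}.$$
Both bounds are $O(A\{gM_c+q_c(1+\ell_c)\}/\varepsilon)$. A state uses at most $2K$ times its last stage in labels. For every $\eta$, the expected cost is thus at most
$$CAK\,\frac{1+H+gR(\varepsilon/20)}\varepsilon, \tag{8}$$
with $C$ universal. The cap is exceeded with probability at most $\beta/5$.

**Inaccurate acceptances.** Call an accepted state *accurate* if $|a_c-b_c|\le|a_c|/10$. Let $S_{\rm good}$ be the sum of $q_cb_c^2$ over accurate states. Let $S_{\rm bad}$ be the sum of $q_c(a_c-b_c)^2$ over the other accepted states.

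By (7), reaching stage $m$ requires $N_c\ge m/\{4j(m)\}$. This has probability at most $4j(m)\pi_c(m)$. An inaccurate acceptance at that stage also requires $Q=me_m^2>j(m)/400$, an event independent of $N_c$.

Put $\omega(z)=z/(z+g)$ for $z>0$, and $\omega(0)=0$. This function is subadditive, and $\omega(zQ)\le(1+Q)\omega(z)$. Also
$$\pi_c(m)\,\omega(q_c/m)\le\frac{Aq_c}{m\varepsilon},\qquad\mathbb E[1+Q;Q>y]\le2(2+y)e^{-2Ky}.$$
Since $1/m=2^{j(m)-1}/M_c$, we obtain
$$\mathbb E\,\omega(S_{\rm bad})\le\frac{4A}\varepsilon\sum_c\frac{q_c}{M_c}\sum_{j\ge1}j2^j\Big(2+\frac j{400}\Big)e^{-Kj/200}.$$
By (6), this tends to zero uniformly as $K\to\infty$. The event $S_{\rm bad}>g/100$ forces $\omega(S_{\rm bad})\ge1/101$, also when $g=0$. For large $K$, it has probability at most $\beta/5$.

**Drift that is found.** Suppose $\|b\|^2\ge\varepsilon$. For visible $c$, let $x_c=q_cb_c^2$, and let $n_c\le M_c$ be the least power of two that is at least $b_c^{-2}$. Call $c$ *selected* if $N_c\ge n_c$. This has probability at least $\min\{1,A(g+x_c)/(2\varepsilon)\}$. Let $W$ be the sum of $x_c$ over selected states.

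We claim that $W>0$ and $W\ge1.7g$, except with probability $\beta/5$. Visible states have $\sum x_c\ge0.85\varepsilon$, and those with $A(g+x_c)\ge2\varepsilon$ are selected surely. If all visible states are of this kind, the claim follows from $g\le\varepsilon/2$. Otherwise $g<2\varepsilon/A$, and the claim again holds if states of this kind carry $0.35\varepsilon$.

In the remaining case, the other visible states carry at least $\varepsilon/2$. Let $Z$ be the sum of $\omega(x_c)$ over those that are selected. Its terms are independent and lie in $[0,1]$, and $\mathbb EZ\ge A/4$. Chebyshev's inequality gives $P(Z<2)\le16/A=\beta/5$. Since $W\ge gZ$, and $Z>0$ implies $W>0$, the claim follows.

A selected state is accepted accurately if $|e_m|\le\sqrt{j(m)/m}/20$ at every stage and $|e_m|\le|b_c|/2$ at every stage $m\ge n_c$. The second condition prevents early abandonment and forces acceptance by stage $M_c$. The first makes any acceptance accurate. These conditions fail with probability at most
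$$2\sum_{j\ge1}e^{-Kj/200}+2\sum_{i\ge0}e^{-K2^i/2},$$
which is at most $\beta/50$ for large $K$. Given the depths, Markov's inequality yields $S_{\rm good}\ge0.9W$, except with probability $\beta/5$.

**Certification.** Outside the four exceptional events, $S_{\rm good}>0$, $S_{\rm good}\ge1.5g$, and $S_{\rm bad}\le S_{\rm good}/150$. Accurate states have $|a_c-b_c|\le|b_c|/9$ and $|a_c|\le10|b_c|/9$. Hence
$$\Delta\ge\tfrac{80}{81}S_{\rm good}-S_{\rm bad}\ge0.98\,S_{\rm good}\ge g,\qquad\|a\|^2\le\tfrac{100}{81}S_{\rm good}+100S_{\rm bad}\le2\Delta .$$
Every accepted state has $|a_c|\ge\sqrt{\varepsilon/160}$. Therefore
$$\Gamma\le\sqrt{160/\varepsilon}\,\|a\|^2\le26\Delta/\sqrt\varepsilon .$$

For any fitted $a\ne0$, the observations in step 5 have mean $\Delta$ and lie in $[-2\Gamma,2\Gamma]$. By Hoeffding's inequality, $|\widehat\Delta-\Delta|\le\Gamma\sqrt\varepsilon/260$ except with probability $\delta'$. This proves safety for every $\eta$. Outside the four exceptional events, that radius is at most $\Delta/10$, so the repair is deployed. The total failure probability is at most $\beta$, and (8) gives the budget. □

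### A.5 UPPER BOUND IN THEOREM 2

Fix $A>\log(1/\beta)$, and then $\xi\in(0,1/6)$ so small that
$$\max\{6\xi,e^{-(1-6\xi)A}\}+A\xi<\beta. \tag{9}$$
Constants below may depend on $A,\xi,\kappa,\beta$. Note that $\varepsilon\to0$ and $V\asymp H$.

First run Algorithm 1 with parameters $(\sqrt\varepsilon,0,\delta/2,\min(\beta,1/4))$, and stop if it deploys. This costs $o(H/\varepsilon)$ labels and handles $\|b\|^2\ge\sqrt\varepsilon$. For the power analysis we may now assume $\varepsilon\le\|b\|^2<\sqrt\varepsilon$.

**Observations.** Put $w_c=Aq_c/\varepsilon$. Mark each state independently with probability $\theta_c=\min(1,w_c)$. One observation $\psi$ in state $c$ uses $k_c$ labels.

- If $w_c\le1$, take $k_c=1$ and $\psi=Y-f_s(c)$.
- If $w_c>1$, take $k_c=\lceil4w_c/\xi^3\rceil$. With $\bar Y$ the block mean, let $F=\mathrm{clip}_{[-1,1]}(\sqrt{w_c}\{\bar Y-f_s(c)\})$ and $\psi=(F-\mathbb E_0F)/(1+\xi)$.

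In the second case $|\mathbb E_0F|\le\sqrt{w_c/(4k_c)}\le\xi$, so $|\psi|\le1$ in both. The mean $\mu_c$ and variance $s_c^2$ of $\psi$ satisfy
$$\theta_ck_c=O(w_c),\qquad\theta_ck_cs_c^2\le w_c\eta_c(1-\eta_c),$$
$$(1-6\xi)\min(1,w_cb_c^2)\le\theta_c\mu_c^2\le w_cb_c^2. \tag{10}$$

These statements are immediate if $w_c\le1$. If $w_c>1$, the variance bound holds because clipping is 1-Lipschitz. For the mean, regard $F$ as a function of the block count and drop subscripts. Then
$$\frac d{d\eta}\mathbb E_\eta F=k\,\mathbb E\{F(S+1)-F(S)\},\qquad S\sim\mathrm{Binomial}(k-1,\eta).$$
This derivative lies in $[0,\sqrt w]$. By Chebyshev's inequality, both $S/k$ and $(S+1)/k$ are within $\xi/\sqrt w$ of $\eta$, except with probability $4w/(k\xi^2)\le\xi$. So the derivative is at least $(1-\xi)\sqrt w$ whenever $\sqrt w|\eta-f_s|\le1-\xi$. Integration gives (10), since $(1-\xi)^4/(1+\xi)^2\ge1-6\xi$.

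**The audit.** Let $T=\sqrt H/\varepsilon$ and $J_c=\lceil T/k_c\rceil$. For large $H$, uniformly in $c$,
$$J_c\ge2,\qquad k_cJ_c\le2T,\qquad\log J_c\le\ell_c+O(\log H).$$
Run the survival rule on the marked states in a fixed order, for at most $J_c$ observations each. Stop at the first *survivor*, meaning a state with $\tau_c>J_c$.

In that state take $\lceil8\log(4/\delta)/(\xi\varepsilon)\rceil=o(H/\varepsilon)$ fresh labels, and let $\hat b$ be their mean minus $f_s(c)$. Deploy the one-state repair $a_c=\hat b$ if $|\hat b|>\sqrt{\xi\varepsilon}/2$. In all other cases reuse.

Except with probability $\delta/2$, we have $|\hat b-b_c|\le\sqrt{\xi\varepsilon}/4$. On this event any deployment has gain $q_c\{b_c^2-(\hat b-b_c)^2\}>0$, and deployment occurs if $b_c^2\ge\xi\varepsilon$. The whole audit is therefore $\delta$-safe.

**Power.** Imagine running the rule on every marked state. By Lemma 2 and (10), the probability of no survivor is at most
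$$\prod_c\{1-(1-6\xi)\min(1,w_cb_c^2)\}\le\max\{6\xi,e^{-(1-6\xi)A}\},$$
because $\sum_cw_cb_c^2\ge A$. The expected number of survivors with $b_c^2<\xi\varepsilon$ is at most
$$A\xi+C\sum_c\theta_ck_c/T=A\xi+O(H^{-1/2}).$$
By (9) and $\delta\to0$, the failure probability is eventually below $\beta$ by a fixed margin.

**Cost.** Let $Z$ count the labels spent on all marked states that do not survive. Lemma 2 and $\eta_c(1-\eta_c)\le\sigma_c^2+|b_c|$ give
$$\mathbb EZ\le\frac A{\lambda\varepsilon}\Big\{V+\sum_cq_c|b_c|\ell_c+O(\log H)\Big\}=(1+o(1))\frac{AV}{\lambda\varepsilon},$$
since $\sum_cq_c|b_c|\ell_c\le\varepsilon^{1/4}\log(1/\varepsilon)$. The terms of $Z$ are independent and at most $2T$, so $\mathrm{Var}\,Z\le2T\,\mathbb EZ=o(V^2/\varepsilon^2)$. The first survivor costs at most $2T$ further labels.

All these estimates are uniform over $\varepsilon\le\|b\|^2<\sqrt\varepsilon$. We may thus force reuse at a total budget $(1+o(1))AV/(\lambda\varepsilon)$ and lose only $o(1)$ in power. Forced reuse preserves safety. Let $A\downarrow\log(1/\beta)$. □

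### A.6 PROOF OF PROPOSITION 1

Here $X=2Y-1$. As in A.3, $\mathrm{KL}(P_0\|\bar P)$ must exceed a positive universal constant for any mixture that has staleness at least $\varepsilon$ with probability at least $7/8$.

**Parts 1 and 2.** Let $u^2=8\varepsilon$. Give independent drifts $\pm u/2$ to a set $\mathcal A$ containing at least half the states. Suppose query $t$ is in $\mathcal A$, and let $S_t$ be the sum of earlier signs in its state. Under the mixture, the next sign has mean $u\tanh(S_t\,\mathrm{artanh}\,u)$. Its absolute value is at most $\min(1/2,2u^2|S_t|)$. The chain rule gives
$$\mathrm{KL}(P_0\|\bar P)\le4u^4\,\mathbb E_0\sum_{t:c_t\in\mathcal A}S_t^2 .$$

By optional stopping, the sum of the first $\min(i,n_c)$ signs in state $c$ has second moment at most $\bar n_c$. If states in $\mathcal A$ receive at most $n_{\max}$ labels each, the expectation above is thus at most $n_{\max}B$. This proves part 1.

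For a fixed allocation, let $\mathcal A$ be the states with at most $2B/d$ labels. Under i.i.d. sampling, use $\mathbb E_0S_t^2\le B/d$. In both cases $\mathrm{KL}=O(\varepsilon^2B^2/d)$, proving part 2.

**Part 3.** Let $D=\min(d,1/\varepsilon)$. Theorem 1 covers bounded $D$, so assume $D$ is large. For each power of two $p\in[D^{-1/2},D^{-1/4}]$, give each state drift $u/2$ independently with probability $p$, where $u^2=8\varepsilon/p$. The staleness is at least $\varepsilon$ with probability at least $1-4D^{-1/2}$.

Condition on the allocation. A state with $n$ labels contributes at most
$$\min\big[2p,\ p^2\{(1+u^2)^n-1\}\big]$$
to the relative entropy. If $nu^2\le\frac12\log(1/p)$, this is at most $8n\varepsilon\sqrt p$. Otherwise $p<64n\varepsilon/\log D$.

Summing the two geometric series over $p$ gives $O(n\varepsilon/\log D)$. Now sum over states and average over the allocation. There are order $\log D$ values of $p$, so one of them has $\mathrm{KL}=O(B\varepsilon/\log^2D)$. □
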